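# On Total Programs That Separate Useful Information from Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vereshchagin [On algorithmic strong sufficient statistics, CiE 2013] constructed strings whose minimal sufficient statistic cannot be printed by a short total program that is given the string. We show that the obstacle remains when the program may encode its answer in any way and receives exponentially many observations. For all large $n$ and $i+j\le n$ we construct a set $A$ of $2^j$ strings of length $n$. It has complexity about $i$ and is determined by almost any one of its elements. Nevertheless, the following holds with high probability for a sample of $2^r\le|A|/2$ random elements of $A$. If a total program of length $l\le i-O(\log n)$ maps the sample to a string that determines $A$, then this string has complexity at least $i+j-\min\{l,r\}-O(\log n)$. The bound is tight up to $O(\log n)$. With the same precision we find the whole worst-case trade-off for outputs that determine $A$ only in part.

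## 1 Introduction

### 1.1 Sufficient statistics and noise

A *model* for a binary string $x$ is a finite set $A\ni x$. It is an *$(i,j)$-description* of $x$ if $C(A)\le i$ and $\log|A|\le j$, where $C$ is Kolmogorov complexity. It is an *$\varepsilon$-sufficient statistic* for $x$ if
$$C(A)+\log|A|\le C(x)+\varepsilon .$$
In informal statements about $n$-bit strings we ignore terms of order $\log n$. In particular, "$u$ determines $v$" means $C(v|u)=O(\log n)$.

A sufficient statistic of least complexity is called *minimal* (MSS). The usual interpretation [3, 13] is that an MSS holds the useful information in $x$, while the position of $x$ in it is noise.

### 1.2 Strong sufficient statistics

A string determines each of its sufficient statistics, but the program that finds the statistic may diverge on other inputs. This leads to the *total conditional complexity* $CT(y|x)$, the least length of a program that maps $x$ to $y$ and halts on every input. A model $A$ for $x$ is *$l$-strong* if $CT(A|x)\le l$. Strong statistics were introduced by Vereshchagin [9], and their theory is developed in [11] and [12, Section 7].

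### 1.3 Strange strings

The closest earlier result is Theorem 1 of [10]. For $l\le i$ and $i+j\le n-3$ it gives an $n$-bit string of complexity $i+j+O(\log n)$ that has

- an $(i+O(\log n),\,j)$-description,
- no $(i,\,n-i-3)$-description, and
- no $l$-strong $(i+j,\,n-i-j-3)$-description.

For suitable parameters, such a string has an MSS but no strong MSS. Strings with this property are called *strange*. Theorem 2 of [10] shows that most elements of a certain set are of this kind.

The bound $l\le i$ and the complexity $i+j$ are optimal up to logarithmic terms. A slightly longer program can store the MSS, and the singleton $\{x\}$ is always strong.

Later, Milovanov [6] studied strings whose best models are strong, and Banerjee [1] studied strong models that are orbits of groups. Algorithmic statistics for several observations, without the totality requirement, appears in [5]. To our knowledge, the published results on strange strings concern programs that receive one string and print a set.

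### 1.4 Encoded models and repeated experiments

The theorem of [10] leaves a total program two ways to remove noise.

First, the program might output a short *description* of a good model instead of the model itself. This can succeed: for some strange strings, a total program of constant length finds an almost shortest description of an MSS (Remark 3).

Second, the experiment that produced $x$ might be repeated.

*Example 1.* Let $A=\{zG(z): z\in\{0,1\}^j\}$ be the graph of a function $G$. Draw $2^r$ random elements of $A$ and keep the lexicographically least one. It starts with about $r$ zeros, so it has only about $j-r$ bits of noise. If it still determines $A$, then a program of constant length has removed one bit of noise for each doubling of the sample.

### 1.5 Our result

We construct one set $A$ for which both ways fail. It has complexity about $i$ and size $2^j$, and a single random element determines it.

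Suppose that a total program of length $l\le i-O(\log n)$ receives $2^r\le|A|/2$ random elements. With high probability, every output that keeps all the useful information also keeps about
$$j-\min\{l,r\}$$
bits of noise. So a program of logarithmic length gains nothing from $|A|/2$ observations, and a program of length almost $i$ gains nothing from a single one. A matching upper bound holds for every set that is determined by almost all of its elements.

If the program must print a model explicitly, even the term $\min\{l,r\}$ disappears. A program that prints a list of models needs about $2^{2^s}$ entries to remove $s$ bits of noise. For one observation, a list bound of this kind can also be obtained by changing the parameters in the proof in [10]. What is new is its validity for large samples, and the bound for arbitrary outputs at all the sample sizes above.

The construction finds the outputs that a program produces with noticeable probability and fixes them in advance, so that they say little about $A$. An entropy inequality shows that this uses up only a small part of our freedom to choose $A$.

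Three ingredients have known antecedents. Fixing a small part of a random table resembles Unruh's presampling [8]. Lemma 1 is a reverse hypercontractive inequality (compare [7]), proved by a sequential coupling in the manner of Marton [4]. Cutting an enumeration into stages by the digits of its total weight is standard; see the argument of Bauwens in [12, Section 2.4].

## 2 Preliminaries

Fix a universal machine $U$, which simulates any other machine when a fixed prefix is added to the program. The complexity $C(y|x)$ is the least length of $p$ with $U(p,x)=y$. For $CT(y|x)$ we also require $U(p,\cdot)$ to be total. A *description* of $y$ is a program that prints $y$ on the empty input, and $C(y)$ is the least length of a description. Finite sets, tuples and lists are identified with their codes. The logarithm $\log$ is binary. Constants in $O(\cdot)$ depend only on $U$ and the encodings.

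A *sample of size $m$ from $A$* is a tuple of $m$ independent uniformly distributed elements of $A$. A model $B$ for an $n$-bit string is *nontrivial* if
$$C(B)+\log|B|\le n-3\log n,$$
that is, if it compresses the string noticeably.

We use the following known facts.

- *Symmetry of information.* If $C(u),C(v)=O(n)$, then $C(u)+C(v|u)=C(v)+C(u|v)+O(\log n)$.
- *Short lists with short programs* [2]. Every $n$-bit string $x$ has a description $q$ with $|q|\le C(x)+O(1)$ and $CT(q|x)=O(\log n)$.
- *Gibbs' inequality.* Let $H$ denote Shannon entropy in bits. If a guess based on $T$ equals $y$ with probability $q(y|T)$, then $H(Y|T)\le \mathbb E\log(1/q(Y|T))$.
- *Relative entropy.* Let $D$ denote relative entropy in nats. By Pinsker's inequality, total variation distance is at most $\sqrt{D/2}$. For Bernoulli distributions,
$$2(a-b)^2\le D(a\|b)\le \frac{(a-b)^2}{b(1-b)}.$$
- *Chernoff bound.* In $K$ independent trials, an event of probability $R$ has frequency below $R/2$ with probability at most $e^{-KR/8}$.

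## 3 Results

**Theorem 1.** *Let $n$ be large enough, and let $i\ge0$ and $j\ge1$ be integers with $i+j\le n$. There is a set $A\subset\{0,1\}^n$ with $|A|=2^j$ and $C(A)=i+O(\log n)$ that has the following property. Let $0\le r<j$, let $X$ be a sample of size $2^r$ from $A$, and let $x$ be its first entry. With probability at least $1-1/n$, all of the following hold.*

*(a) $C(x)=i+j+O(\log n)$ and $C(A|x)=O(\log n)$.*

*(b) Every nontrivial model $B$ for $x$ has $C(B)>i$ and $C(A|B)=O(\log n)$.*

*(c) Let $s\ge0$ be an integer and $L$ a list of at most $2^{2^s}$ sets with $CT(L|X)\le i+\log n$. Then every nontrivial model $B\in L$ for $x$ has $C(B)>i+j-s$.*

*(d) For every $l$ and every string $y$ with $CT(y|X)\le l$,*
$$C(A|y)\ \ge\ \min\bigl\{\,i-l,\ \ i+j-\min\{l,r\}-C(y)\,\bigr\}-O(\log n).$$

If $n-i-j$ exceeds a large multiple of $\log n$, then all sufficient statistics for $x$ are nontrivial. In that case (a) and (b) say that $A$ is an MSS for $x$.

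For $r=s=0$, items (a)–(c) give Theorem 1 of [10] with $3\log n$ in place of the constant $3$. Remark 1 restores the constant. Item (c) shows that the conclusion suffers no loss when the program sees $|A|/2$ observations. Item (d) removes all assumptions on the form of the output.

**Corollary 1.** *For every $c$ there is $c'$ such that the following holds for the samples that satisfy (a)–(d). If $CT(y|X)\le l\le i-c'\log n$ and $C(A|y)\le c\log n$, then*
$$C(y)\ge i+j-\min\{l,r\}-c'\log n .$$
*For a suitable absolute constant $c$, the condition $C(A|y)\le c\log n$ holds whenever $y$ is a description of a nontrivial model for $x$.*

The first claim follows from (d) and the second from (b). For example, take $i=j=n/3$. A partial program of logarithmic length turns one observation into an almost shortest description of $A$, about $n/3$ bits long. A total program of logarithmic length, given $2^{n/3-1}$ observations, needs about $2n/3$ bits of output to determine $A$. That is the complexity of one raw observation.

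To state the whole trade-off, put
$$F_r(l,k)=\max\Bigl\{0,\ \min\bigl\{\,i-\min\{l,k\},\ \ i+j-\min\{l,r\}-k\,\bigr\}\Bigr\}.$$
Combine (d) with the trivial bound $C(A|y)\ge i-C(y)-O(\log n)$. We get
$$CT(y|X)\le l,\quad C(y)\le k\quad\Longrightarrow\quad C(A|y)\ge F_r(l,k)-O(\log n).$$
The next theorem shows that this is the worst possible behaviour.

**Theorem 2.** *Let $i+j\le n$ and $\varepsilon\le n$. Let $A\subset\{0,1\}^n$ have size $2^j$ and complexity at most $i+\varepsilon$. Assume that $C(A|x)\le\varepsilon$ for all but a $1/n$ fraction of $x\in A$. Let $X$ be a sample of size $2^r$ from $A$, where $r<j$. With probability at least $1-2/n$, for all $l,k\le n$ there is a string $y$ with*
$$CT(y|X)\le l+O(\log n),\qquad |y|\le k,\qquad C(A|y)\le F_r(l,k)+O(\varepsilon+\log n).$$

By (a), the set in Theorem 1 satisfies these assumptions with $\varepsilon=O(\log n)$. So this one set is extremal, with logarithmic precision, for all $l$, $k$ and $r<j$.

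*Remark 1.* If the probability $1-1/n$ in Theorem 1 is replaced by $1/3$, then all $(i,n-i-3)$-descriptions and all $(i+j,n-i-j-3)$-descriptions may also be counted as nontrivial. This is proved in the Appendix.

*Remark 2.* The other parameters are also optimal with logarithmic precision.

- A sample of size $n2^j$ contains all of $A$ with high probability, and then $CT(A|X)=O(1)$.
- Cut $A$ into parts of size $2^s$. The part containing $x$ is a sufficient statistic of complexity $i+j-s+O(\log n)$. It belongs to the list of all $2^s$-element subsets of $\{0,1\}^n$, which has at most $2^{n2^s}$ entries.

*Remark 3.* Strangeness alone does not imply (d), even for one observation. Take $A$ and $x$ from Theorem 1 with $i=j=n/3$ and $r=0$. Let $A^*$ be a shortest description of $A$, and let $x'=(A^*,x)$. The set $A'=\{A^*\}\times A$ is a sufficient statistic for $x'$. A total program of constant length maps $x'$ to a description of $A'$ of length $i+O(\log n)$.

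Yet $x'$ is strange. Let $B'$ be any sufficient statistic for $x'$. Its projection $B$ to the second coordinate is a nontrivial model for $x$. By (b) we have $C(B')\ge i-O(1)$, so $A'$ is minimal. If $B'$ is strong, then trying all first coordinates of length $|A^*|$ gives a list of at most $2^n$ sets that contains $B$ and is computed from $x$ by a short total program. By (c), $C(B')\ge i+j-O(\log n)$.

## A Appendix: Proofs

Put $Z=\{0,1\}^j$ and $N=2^j$. A *table* is a function $G\colon Z\to\{0,1\}^{n-j}$. Its graph is $A_G=\{zG(z):z\in Z\}$, and its restriction to $S\subset Z$ is $G_S$. The set in Theorem 1 will be the graph of a table.

We identify subsets of $Z$ with their indicator vectors. Throughout, $W$ is a random subset of $Z$ that contains each point independently with probability $3/4$.

### Functions of small cost

Put $\lambda(1,1)=2/3$, $\lambda(1,0)=1/3$, $\lambda(0,0)=1$ and $\lambda(0,1)=2^{-n}$.

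**Lemma 1.** *Let $n\ge2$, and let $\varphi\colon\{0,1\}^Z\to[0,1]$ have average value $\alpha>0$. Define*
$$\psi(W)=\sum_{S\subset Z}\varphi(S)\prod_{z\in Z}\lambda(W_z,S_z).$$
*Then $\mathbb E\ln\psi(W)\ge 6n\ln\alpha$.*

*Proof.* Consider the distribution $\mu(S)=\varphi(S)2^{-N}/\alpha$. Given $W$, we generate $S$ one coordinate at a time. Let $\pi_z$ be the $\mu$-probability that $S_z=1$, conditional on the coordinates already generated.

- If $\pi_z\le3/4$, we put $S_z=0$ when $W_z=0$, and we put $S_z=1$ with probability $4\pi_z/3$ when $W_z=1$.
- If $\pi_z>3/4$, we put $S_z=1$ with probability $\pi_z$, regardless of $W_z$.

Since $W_z$ is independent of the earlier coordinates of $S$, the resulting $S$ has distribution $\mu$.

Let $c_z$ be the probability that this rule assigned to the value taken by $S_z$. Then $\prod_z c_z$ is the probability of $S$ given $W$. Hence
$$\psi(W)\ge\mathbb E\Bigl[\varphi(S)\prod_z\frac{\lambda(W_z,S_z)}{c_z}\Bigm|W\Bigr],$$
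and Jensen's inequality gives
$$\mathbb E\ln\psi(W)\ge\mathbb E\ln\varphi(S)-\sum_z\mathbb E\ln\frac{c_z}{\lambda(W_z,S_z)}.\tag{1}$$

Condition on the coordinates of $S$ before $z$. If $\pi_z\le3/4$, the expectation of the term for $z$ equals
$$\tfrac34D\bigl(\tfrac43\pi_z\,\big\|\,\tfrac23\bigr)\le6\bigl(\pi_z-\tfrac12\bigr)^2 .$$
If $\pi_z>3/4$, it is at most $n\ln2\le12n(\pi_z-\frac12)^2$, because $c_z\le1$ and $\lambda\ge2^{-n}$. In both cases it is at most $6nD(\pi_z\|\frac12)$.

By the chain rule, the sum in (1) is therefore at most
$$6nD(\mu\,\|\,\text{uniform})=6n\bigl(\mathbb E\ln\varphi(S)-\ln\alpha\bigr).$$
Thus $\mathbb E\ln\psi(W)\ge6n\ln\alpha-(6n-1)\,\mathbb E\ln\varphi(S)$. It remains to note that $\ln\varphi(S)\le0$. ∎

The *cost* of a function $\sigma$ on tables is the supremum of $H(\sigma(G)\mid W,G_W)$ over all random tables $G$ independent of $W$. The cost of a tuple of functions is at most the sum of their costs. A function with at most $2^b$ values has cost at most $b$.

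The next lemma says that anything which can be guessed from a sample, even with small probability, has small cost.

**Lemma 2.** *Let $r<j$, let $Y$ be a function on tables, and let $M$ be a randomized map. Assume that for every table $G$,*
$$\Pr[M(X)=Y(G)]\ge2^{-\kappa},$$
*where $X$ is a sample of size $2^r$ from $A_G$. Then the cost of $Y$ is at most $6n(\kappa+1)+2$.*

*Proof.* We first define a guess $M'$ based on a pair $(S,G_S)$. If $|S|<2^r$, the guess is arbitrary. Otherwise draw $2^r$ independent uniform elements of $Z$, and rename the distinct ones by a uniformly random injection into $S$. Attach the values of $G$, and apply $M$ to the resulting tuple.

A uniformly random $S\subset Z$ has $|S|\ge N/2\ge2^r$ with probability at least $1/2$. Conditional on this event, the tuple is by symmetry a sample from $A_G$. So the function $\varphi_G(S)=\Pr[M'(S,G_S)=Y(G)]$ has average at least $2^{-\kappa-1}$.

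Next we define a guess based on $(W,G_W)$. Build a partial table, treating the points independently:

- each $z\in W$ is included with probability $2/3$, with its true value;
- each $z\notin W$ is included with probability $1/(N+1)$, with a uniformly random value.

Apply $M'$ to this partial table. For each $S$, the probability that the partial table equals $(S,G_S)$ is
$$\Bigl(\frac N{N+1}\Bigr)^{N-|W|}\prod_z\lambda(W_z,S_z)\ \ge\ \frac1e\prod_z\lambda(W_z,S_z).$$
So the guess equals $Y(G)$ with probability at least $\psi_G(W)/e$, where $\psi_G$ is defined from $\varphi_G$ as in Lemma 1. That lemma gives, for every fixed $G$,
$$\mathbb E_W\log\bigl(e/\psi_G(W)\bigr)\le6n(\kappa+1)+2 .$$
Average over $G$ and apply Gibbs' inequality. ∎

For a nonempty family $\mathcal G$ of tables, let $\Phi(\mathcal G)=H(G\mid W,G_W)$, where $G$ is uniform in $\mathcal G$. To *fix* a function $\sigma$ means to replace $\mathcal G$ by the first of its nonempty subfamilies $\{G\in\mathcal G:\sigma(G)=v\}$ with the largest $\Phi$. This operation is effective, because values of $\Phi$ are rational combinations of logarithms of integers and can be compared exactly.

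**Lemma 3.** *Let $\mathcal G$ be obtained from the family of all tables by successively fixing functions of total cost at most $\Delta$. Then for every $V\subset\{0,1\}^n$ there is $G\in\mathcal G$ with*
$$\frac{|A_G\cap V|}{N}\le\frac{|V|}{2^n}+\sqrt{2\Delta/N}.$$

*Proof.* Consider one step, and weight the subfamilies by their sizes. Their average $\Phi$ is
$$H(G\mid W,G_W,\sigma(G))=H(G\mid W,G_W)-H(\sigma(G)\mid W,G_W).$$
So fixing $\sigma$ decreases $\Phi$ by at most the cost of $\sigma$.

Initially $\Phi=N(n-j)/4$. Let $G$ be uniform in the final family. Subadditivity of entropy gives
$$\frac{N(n-j)}4-\Delta\le\Phi(\mathcal G)\le\frac14\sum_zH(G(z)).$$
For an independent uniform $z\in Z$, the string $zG(z)$ thus has entropy at least $n-4\Delta/N$. By Pinsker's inequality, it falls in $V$ with probability at most $|V|2^{-n}+\sqrt{2\Delta/N}$. This probability is the average of $|A_G\cap V|/N$ over $\mathcal G$. ∎

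### Stages

We now prove Theorem 1. The numerical parameters take $O(\log n)$ bits and are available in all computations below. Put
$$h=i+\lceil12\log n\rceil\le2n .$$

Run all programs of length at most $2n$ in parallel. With a program $p$ we associate two possible events, each of weight $2^{-|p|}$:

1. $p$ has halted on the empty input;
2. $p$ has halted on all tuples of at most $N$ strings of length $n$.

Events occur at positive integer times. Let $\omega(t)$ be the total weight of the events up to time $t$, and let $\omega\le4n+2$ be its final value. For $0\le\beta\le h$, let $\Omega_\beta=\lfloor2^\beta\omega\rfloor$, and let $\tau_\beta$ be the least $t\ge0$ with $\omega(t)\ge2^{-\beta}\Omega_\beta$. Put $\tau_{-1}=0$. These definitions give three facts.

- **(S1)** The number $\Omega_\beta$ has at most $\beta+O(\log n)$ bits, and $\tau_0,\dots,\tau_\beta$ are computable from it.
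- **(S2)** Fewer than $2^{a-\beta}$ events after time $\tau_\beta$ concern programs of length at most $a$. Indeed, the remaining weight is less than $2^{-\beta}$.
- **(S3)** From any $t\ge\tau_\beta$ we can compute $\Omega_\beta=\lfloor2^\beta\omega(t)\rfloor$.

For $0\le\beta\le l\le i$, let $P_{\beta,l}$ be the set of programs of length at most $l$ whose second event occurs in $(\tau_{\beta-1},\tau_\beta]$. Then $|P_{\beta,l}|<2^{l-\beta+1}$, by counting when $\beta=0$ and by (S2) otherwise. By (S2) again, every total program of length at most $l$ lies in $P_{\beta,l}$ for some $\beta\le l$.

### The functions needed for item (d)

Take $\beta\le l\le i$ and $r<j$. Let $R_G(y)$ be the probability that some program in $P_{\beta,l}$ outputs $y$ on a sample of size $2^r$ from $A_G$. Then $\sum_yR_G(y)\le2^{l-\beta+1}$. Call $y$ *popular* for $G$ if
$$R_G(y)\ge\theta,\qquad\text{where }\theta=n^9\,2^{\min\{l,r\}}/N .$$

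**Lemma 4.** *There is a function $\sigma_{\beta,l,r}$ of cost $O(N/n^7)$ whose value on $G$ specifies a finitely supported function $\hat R\ge0$ such that*
$$\sum_y\hat R(y)\le2^{l-\beta+1},\qquad \hat R(y)\ge R_G(y)/2\ \text{ for all } y \text{ popular for } G.$$
*Given $P_{\beta,l}$, one can compute $\sigma_{\beta,l,r}$, and one can compute $\hat R$ from its value.*

*Proof.* If $\theta>1$ or $P_{\beta,l}$ is empty, no string is popular and a constant function suffices. Otherwise there are two cases.

*Case $r\le l$.* Draw $K=\lceil16n/\theta\rceil$ independent samples of size $2^r$ from $A_G$. Let $\hat R(y)$ be the fraction of them on which some program in $P_{\beta,l}$ outputs $y$. The bound on the sum always holds.

There are at most $2^{l+1}/\theta\le2^{n+1}$ popular strings. For each of them, $\hat R(y)<R_G(y)/2$ has probability at most $e^{-2n}$. Hence some sequence of $K$ samples works for all popular strings. Let $\sigma_{\beta,l,r}(G)$ be the first such sequence. It consists of $K2^rn\le17N/n^7$ bits.

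*Case $l<r$.* There are at most $2^{l+1}/\theta=2N/n^9$ popular strings. For $1\le t\le2N/n^9$, let $Y_t(G)$ be the $t$-th popular string, or the symbol $\bot$ if there is none.

Consider the randomized map that outputs $\bot$ with probability $1/2$, and otherwise applies a uniformly random program from $P_{\beta,l}$ to the sample. For every $G$, it outputs $Y_t(G)$ with probability at least $\theta2^{-l-2}\ge2^{-n}$. By Lemma 2, $Y_t$ has cost $O(n^2)$.

Let $\sigma_{\beta,l,r}(G)$ consist of all $Y_t(G)$ together with, for those other than $\bot$, the integers $u_t=\lceil\log(1/R_G(Y_t))\rceil\le n$. Its cost is $O(n^2\cdot N/n^9)$. Put $\hat R(Y_t)=2^{-u_t}$, and $\hat R=0$ on all other strings. Then $R_G/2\le\hat R\le R_G$ on popular strings, which gives both requirements. ∎

### The functions needed for item (c)

Let $P$ be the set of programs of length at most $h$ whose second event occurs. By (S2), it is known at time $\tau_h$.

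Take $0\le r,s<j$. Say that a tuple $X$ *$s$-lists* a set $B$ if some program in $P$ maps $X$ to a list of at most $2^{2^s}$ sets that includes $B$. Call $B$ an *$(r,s)$-candidate* for $G$ if

- $|B|\le2^{n-i-j+s}$, and
- a sample of size $2^r$ from $A_G$ $s$-lists $B$ with probability at least $2^{-2n}$.

Choose candidates greedily. As long as some candidate contains at least $2^sn^9$ elements of $A_G$ not covered by the sets chosen so far, choose the first such candidate. Let $\rho_{r,s}(G)$ be the resulting sequence. It is computable from $G$ and $P$, and it has at most $N/(2^sn^9)$ terms. The union of its terms therefore has at most $2^n/n^9$ elements.

**Lemma 5.** *The cost of $\rho_{r,s}$ is $O(N/n^7)$.*

*Proof.* Pad the sequence with $\bot$ to length $\lfloor N/(2^sn^9)\rfloor$. Consider the randomized map that outputs $\bot$ with probability $1/2$, and otherwise applies a random program from $P$ and picks a random member of the resulting list, if there is one. It guesses any given term with probability at least
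$$\tfrac12\cdot2^{-2n}\cdot2^{-h-1}\cdot2^{-2^s}.$$
By Lemma 2, each term has cost $O(n(n+2^s))=O(n^22^s)$. Sum over the terms. ∎

### Construction of $A$

Start with the family of all tables. For $\beta=0,1,\dots,i$ in turn, fix all the functions $\sigma_{\beta,l,r}$ in some standard order. Then fix all the functions $\rho_{r,s}$. Call the final family $\mathcal G$.

By (S1), the common value of $\sigma_{\beta,l,r}$ on $\mathcal G$ is computable from $\Omega_\beta$. We have fixed $O(n^3)$ functions, so their total cost is $O(N/n^4)$.

Let $V$ consist of the $n$-bit strings that belong to a set of one of two kinds:

1. a set $B$ printed by time $\tau_h$, on the empty input, by a program $q$ with $|q|+\log|B|\le n-3\log n$;
2. a term of the fixed value of some $\rho_{r,s}$.

Programs of any one length contribute at most $2^n/n^3$ strings of the first kind. Hence
$$|V|\,2^{-n}\le(n+1)/n^3+n^2/n^9=O(n^{-2}).$$

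Let $G$ be the first table in $\mathcal G$ that minimizes $|A_G\cap V|$, and put $A=A_G$. By Lemma 3,
$$|A\cap V|=O(N/n^2).\tag{2}$$
The whole construction is computable from $\Omega_h$, so $C(A)\le i+O(\log n)$.

### Verification of (a)–(d)

Take $r<j$. We will exclude a constant number of events, each of probability $O(n^{-2})$. The first is $x\in V$, which is unlikely by (2). Assume from now on that $x\notin V$.

Call a set of complexity at most $n$ *late* if all its shortest descriptions halt after time $\tau_h$. By the definition of $V$,
$$\text{every nontrivial model for }x\text{ is late.}\tag{3}$$
By (S2), fewer than $2^{a-h}$ late sets have complexity at most $a$.

**(a)** If $C(\{x\})\le i+j-3\log n$, then $\{x\}$ is nontrivial and hence late. This happens for fewer than $2^{i+j-h}\le N/n^{12}$ strings $x$, and we exclude them. For the others,
$$i+j-O(\log n)\le C(x)\le C(A)+j+O(\log n)\le i+j+O(\log n).$$
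This gives the stated values of $C(x)$ and $C(A)$. Since $C(x|A)\le j+O(1)$, symmetry of information yields $C(A|x)=O(\log n)$.

**(b)** A nontrivial model $B$ for $x$ is late, so $C(B)>h>i$. Given $B$ and the number $C(B)\le n$, we can wait for a shortest description of $B$ to halt. This gives a time after $\tau_h$. By (S3) we obtain $\Omega_h$, and hence $A$.

**(c)** Suppose that $s$, $L$ and $B$ violate (c). Increasing $s$ if necessary, we may assume that $C(B)=i+j-s$. By (b), $s<j$. Since $C(B)+\log|B|\le n$, we have $|B|\le2^{n-i-j+s}$. Since $CT(L|X)\le h$, the sample $X$ $s$-lists $B$.

Suppose first that $B$ is not an $(r,s)$-candidate for $G$. There are fewer than $2^{n+1}$ sets of complexity at most $n$, and each determines its own $s$. Each non-candidate of the permitted size is $s$-listed with probability less than $2^{-2n}$. So this case has probability at most $2^{1-n}$.

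Suppose now that $B$ is a candidate. The greedy process has stopped, and all elements of $A$ that it covered lie in $V$. Hence $B$ contains fewer than $2^sn^9$ elements of $A\setminus V$. By (3), $B$ is one of fewer than $2^{j-s}/n^{12}$ late sets of complexity $i+j-s$. So for each $s$, such sets cover at most $N/n^3$ elements of $A\setminus V$. Summing over $s$, this case has probability at most $n^{-2}$.

**(d)** We exclude the following event: for some $\beta\le l\le i$, a program in $P_{\beta,l}$ maps $X$ to a string $y$ with
$$C(y|A)\le2n\quad\text{and}\quad R_G(y)<n^{-5}2^{-C(y|A)}.$$
Here $R_G$ is taken with the parameters $\beta,l,r$. The sum of $2^{-C(y|A)}$ over all strings with $C(y|A)\le2n$ is at most $2n+1$. By the definition of $R_G$, the event has probability at most $(n+1)^2(2n+1)n^{-5}=O(n^{-2})$.

Now let $CT(y|X)\le l$. We may assume that $l\le i$ and $C(y)\le n$, since otherwise the claimed bound is negative. Then $y$ is the output on $X$ of a program in some $P_{\beta,l}$, and $C(y|A)\le2n$. As the excluded event does not occur,
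$$C(y|A)\ge\log(1/R_G(y))-5\log n.\tag{4}$$

If $y$ is not popular, (4) gives
$$C(y|A)\ge j-\min\{l,r\}-14\log n.\tag{5}$$

If $y$ is popular, put $u=\lceil\log(2/R_G(y))\rceil\le n+1$. The function $\hat R$ of Lemma 4 satisfies $\hat R(y)\ge2^{-u}$, and at most $2^{l-\beta+1+u}$ strings have this property. Their list is computable from $\Omega_\beta$ and $O(\log n)$ further bits. Therefore
$$C(y)\le\beta+(l-\beta+u)+O(\log n).$$
Together with (4), this gives
$$C(y|A)\ge C(y)-l-O(\log n).\tag{6}$$

By symmetry of information,
$$C(A|y)=i+C(y|A)-C(y)+O(\log n).$$
Substituting (5) or (6) proves (d).

The excluded events have total probability $O(n^{-2})$, which is below $1/n$ for large $n$. This proves Theorem 1. ∎

### Proof of Remark 1

Enlarge $V$ as follows. For $a\in\{i,\,i+j\}$, add the $n$-bit elements of all sets of size at most $2^{n-a-3}$ that are printed by time $\tau_h$ by programs of length at most $a$. This adds fewer than $2^{n-1}$ strings, so (2) becomes $|A\cap V|/N\le1/2+O(n^{-2})$.

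Property (3) now holds for the enlarged class of nontrivial models. The proofs of (b) and (c) used only (3) and the inequality $C(B)+\log|B|\le n$. All other excluded events still have probability $O(n^{-2})$, so (a)–(d) hold with probability at least $1/2-O(n^{-2})\ge1/3$. ∎

### Proof of Theorem 2

We give one string $y$ for each term of the minimum in $F_r(l,k)$.

For the first term, truncate a shortest description of $A$ to at most $\min\{l,k\}$ bits. The result $y$ satisfies $CT(y|X)\le l+O(1)$ and
$$C(A|y)\le\max\{0,\ i-\min\{l,k\}\}+\varepsilon+O(1).$$

For the second term, call $x'\in A$ *good* if $C(A|x')\le\varepsilon$. We claim that with probability at least $1-2/n$, for every $t\le r$, one of the first $2^t$ entries of $X$ is a good string $x'$ with
$$C(x')\le i+j-t+O(\varepsilon+\log n).\tag{7}$$

If $2^t<2n$, every element of $A$ satisfies (7), and the first entry is good with probability at least $1-1/n$.

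If $2^t\ge2n$, enumerate the good elements, given $A$ and $\varepsilon$, and take the first $n2^{j-t}\le|A|/2$ of them. They all satisfy (7). The first $2^t$ entries miss them with probability at most $e^{-n}$. Since $ne^{-n}\le1/n$, the claim follows.

Now put $t=\min\{l,r\}$ and take such an entry $x'$. Specifying its position shows that $CT(x'|X)\le l+O(1)$. By [2], $x'$ has a description $q$ with $|q|\le C(x')+O(1)$ and $CT(q|x')=O(\log n)$. Let $y$ be $q$ truncated to at most $k$ bits. Then $CT(y|X)\le l+O(\log n)$.

Given $y$, the missing bits of $q$ yield $x'$, and a program of length at most $\varepsilon$ then yields $A$. By (7),
$$C(A|y)\le\max\{0,\ i+j-\min\{l,r\}-k\}+O(\varepsilon+\log n).$$
The better of the two strings satisfies the theorem. ∎
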